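# Polytope Decomposition without Seeing the Point: A Characterization of Efficient Exact Sampling from Coin Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of sampling an extreme point of a polytope $P$ whose expectation is exactly $\mathbf x\in P$, when $\mathbf x$ is observed only through coins whose biases are affine functions of it. Two structural parameters govern the cost. The *facet cost* $\Gamma$ counts the facets of $P$, each weighted by the inverse strength of the best coin that detects it. The *slack gap* $\delta$ is the smallest positive distance of an extreme point from a facet hyperplane, relative to the width of $P$ in that direction. For every $d$-dimensional polytope and every finite family of coins, we prove that the optimal worst-case expected number of flips satisfies
$$\max\Big\{\frac{\Gamma}{2(d+1)},\frac1\delta\Big\}\le \mathrm{OPT}\le \Gamma\cdot\Big(\frac{d+1}{\delta}\Big)^{O(1)}.$$
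The upper bound holds on all of $P$, including its boundary. Given rational data listing the inequalities of $P$, and a lower bound $\delta$ on the gap, the expected running time is polynomial in $\Gamma$, $1/\delta$ and the input length. In particular, every affine slice of the cube with $0/1$ extreme points has an expected polytime exact sampler from its coordinate coins. For a generalized submodular base polytope with $m$ facets, defined by an integer function bounded by $M$ on $n$ elements, the optimal cost with slack coins is $m$ up to a factor polynomial in $n$ and $M$.

## 1. Introduction

Writing a point of a polytope as a convex combination of extreme points is a basic step in online learning over combinatorial decision spaces (Helmbold and Warmuth, 2009; Suehiro et al., 2012). The learner uses the combination only to draw one extreme point with the right mean. The same task arises in mechanism design, where the point is an expectation that can be simulated but not computed, and where any bias can destroy exact incentive compatibility (Dughmi et al., 2017).

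**Related Works.** When $\mathbf x$ is given explicitly, fast decompositions are known for the permutahedron (Yasutake et al., 2011), cardinality-based base polytopes (Suehiro et al., 2012) and the single machine scheduling polytope (Hoeksma et al., 2014). Saha (2020) treats these as generalized submodular base polytopes (GSBPs). That work splits $\mathbf x$ along a chain of face centers and then splits each center by a symmetry such as reflection. It also asks which structural properties of a polytope make efficient decomposition possible. For explicit rational $\mathbf x$, a polytime linear optimization oracle already suffices for polytime decomposition (Grötschel et al., 1988).

When $\mathbf x$ is seen only through coins, an exact sampler is called a combinatorial Bernoulli factory, after the scalar theory of Keane and O'Brien (1994) and Nacu and Peres (2005). For coordinate coins, Niazadeh et al. (2021) showed that the polytopes admitting a factory are the affine slices of the cube. They gave an explicit factory for matchings, and later one for flows (Niazadeh et al., 2022). Paes Leme and Schneider (2022) obtained factories that also halt on the boundary. The closest work to ours is Paes Leme and Niazadeh (2026). Their factory for slices has expected cost polynomial in the dimension and in $1/\min_i\min\{x_i,1-x_i\}$, and they also treat points promised to lie well inside other polytopes. Their bound diverges at the boundary, which is where the iterates of a successful learner go.

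This leaves two questions. *Which polytopes admit exact sampling at polynomial cost at all of their points? Which properties of the polytope and the measurements determine that cost?*

**Contributions.** We answer both, up to polynomial factors.

1. **A characterization (Sec. 2).** For every polytope and finite family of affine coins, we bound the optimal cost above and below in terms of $\Gamma$, $\delta$ and the dimension (Thm. 4). The cost is polynomial in the dimension if and only if $\Gamma$ and $1/\delta$ are. The lower bound is a quantitative form of the indistinguishability argument of Niazadeh et al. (2021). The upper bound is the main result.

2. **Decomposition into face centers and a remainder (Sec. 3 and 4).** We reserve a small part of $\mathbf x$ on a random chain of face centers, and reproduce the rest with small *relative* error in every slack. The expected cost stays bounded however small the slacks are.

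3. **Exact sampling by reflection (Sec. 5).** We cancel the error by replacing each center with one of two mirror images about it. Chains of centers and reflected pairs are suggested by Saha (2020). Here they require no symmetry of the polytope and no bound on the subdeterminants of its constraints.

4. **Consequences (Sec. 6).** Every $0/1$ slice of the cube has an expected polytime sampler from coordinate coins. For GSBPs with polynomially bounded integer functions and slack coins, the optimal cost equals the number of facets up to a polynomial in $n$.

Our exponents are large and we have not optimized them. We do not speed up decomposition of an explicit point. At deep interior points of slices with large $\Gamma/\delta$, the bound of Paes Leme and Niazadeh (2026) can be better than ours.

**Organization.** Sec. 2 states the problem and the main theorem. Sec. 3 develops the tools, Sec. 4 and 5 give the sampler, and Sec. 6 applies it. Sec. 7 concludes. Complete proofs are in the supplement.

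## 2. Preliminaries and Problem Statement

**Notations.** Throughout, $P\subset\mathbb R^n$ is a polytope of dimension $d\ge1$ with facets $F_1,\dots,F_m$, and $D=d+1$. Inequalities and absolute values of vectors are coordinatewise. A $p$-coin shows heads with probability $p$, independently on each flip.

**Definition 1 (Exact sampler)** *Let $\mathcal C$ be a finite family of affine functions $c:P\to[0,1]$. An algorithm knows $P$ and $\mathcal C$, has free internal randomness, and may adaptively flip a $c(\mathbf x)$-coin for any $c\in\mathcal C$. It is an exact sampler if, for every $\mathbf x\in P$, it halts almost surely and returns an extreme point $\mathbf V$ with $\mathbb E\mathbf V=\mathbf x$.*

We use one published scalar factory.

**Lemma 2 (Linear factory; Huber, 2016)** *Given $C>1$, $\eta\in(0,1)$ and a $p$-coin with $Cp\le1-\eta$, one can flip a $Cp$-coin using at most $9.5\,C/\eta$ flips in expectation.*

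Huber's algorithm is a random walk on an integer counter. For rational parameters, its expected time is polynomial in $C/\eta$ and their encoding length.

### 2.1. Problem Statement

Let $\mathrm{OPT}(P,\mathcal C)$ be the infimum, over exact samplers, of $\sup_{\mathbf x\in P}\mathbb E[\text{number of flips}]$. We want to determine it from the structure of $P$ and $\mathcal C$.

**Definition 3 (Slack gap and facet cost)** *Let $s_i$ be the affine function on $P$ that vanishes on $F_i$ and has maximum $1$. The slack gap $\delta$ is the least positive value of $s_i(\mathbf v)$ over all $i$ and all extreme points $\mathbf v$. The strength $a_i$ of facet $i$ is the largest $a$ such that $as_i$ equals $c$ or $1-c$ on $P$ for some $c\in\mathcal C$, or $0$ if there is none. The facet cost is $\Gamma=\sum_{i=1}^m1/a_i$.*

Note that $\Gamma\ge m$, and that $\delta$ is an affine invariant of $P$ alone.

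**Theorem 4 (Characterization of efficient exact sampling)** *If some $a_i=0$, no exact sampler exists. Otherwise, for an absolute constant $C_0$,*
$$\max\Big\{\frac{\Gamma}{2D},\frac1\delta\Big\}\le\mathrm{OPT}(P,\mathcal C)\le\Gamma\,(D/\delta)^{C_0}.$$
*The sampler is given $\delta$, and any positive lower bound on the gap may replace $\delta$ in the upper bound. If the inequalities of $P$, the coins and this bound are given explicitly with rational data, its expected running time is polynomial in $\Gamma$, $1/\delta$ and the input length, uniformly over $\mathbf x\in P$.*

**Proof (sketch).** Before returning a point off $F_i$, a sampler must see an outcome that is impossible on $F_i$. Counting such outcomes gives the lower bounds (Appendix A). The upper bound is Thm. 13. ∎

### 2.2. Use in Online Learning

A learner with linear losses can maintain $\mathbf x^t\in P$ and play a random extreme point with mean $\mathbf x^t$. Against a loss fixed before that draw, its expected loss equals the loss of $\mathbf x^t$. Thm. 4 says when this step can be done efficiently and without bias if $\mathbf x^t$ is available only through simulation.

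## 3. Slack Cones, Face Centers and Probes

In Sec. 3–5 all $a_i$ are positive and $\delta$ is a lower bound on the gap. After reducing $\delta$ by at most a factor of two, we assume $1/\delta$ is an integer. Put
$$\varepsilon=\delta/4,\qquad N=D/\varepsilon\ge8,\qquad I=\{0,1,\dots,m\},$$
$$u(\mathbf x)=\big(1,\ s_1(\mathbf x)/4,\ \dots,\ s_m(\mathbf x)/4\big)\in\mathbb R^I .$$
The unknown vector is $z=u(\mathbf x)$. The *generators* are the vectors $u(\mathbf v)$ for extreme points $\mathbf v$. Their nonzero entries lie in $[\varepsilon,1]$. Let $L$ be their span, which has dimension $D$, and let $K=L\cap\mathbb R^I_{\ge0}$. The *scale* of a number $t\in(0,1]$ is the power of two $\theta$ with $\theta/2<t\le\theta$.

**Lemma 5 (Slack cone)**

*(a) Every $y\in K$ is a nonnegative combination $\sum_a\lambda_au^a$ of at most $D$ generators. Moreover $\|y\|_\infty=y_0=\sum_a\lambda_a$, and $\lambda_a\le y_i/\varepsilon$ whenever $u^a_i>0$.*

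*(b) $2+\ln(m+1)\le N$.*

*(c) Numbers $t_i\in(0,1]$ with $z_i/2\le t_i\le4z_i$ occupy at most $N^2$ scales.*

**Definition 6 (Closed sets and face centers)** *A set $H\subseteq I$ is closed if it is a possibly empty union of supports of generators. Let $L_H$ be the space of vectors in $L$ supported on $H$. For each closed $H$, fix a center $h^H$: a sum of at most $D$ generators whose supports have union $H$.*

Closed sets correspond to faces of $P$, and $I$ is closed. A center exists by Lem. 5(a), applied to the sum of all generators supported in $H$. It satisfies $\varepsilon\le h^H_l\le D$ for $l\in H$.

The next lemma splits a vector along any chain of faces. Each piece reads only a few coordinates outside the preceding face, and does not depend on how the chain continues.

**Lemma 7 (Splitting along a chain)** *There are sets $R_H\subseteq I\setminus H$ of size at most $D$, and vectors $p(H,H',i)\in L_{H'}$ for closed $H\subset H'$ and $i\in R_H$, with*
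$$|p(H,H',i)|\le N^4h^{H'},$$
*such that the following holds. Every strict chain $\emptyset=H_0\subset\dots\subset H_k$ of closed sets has $k\le D$, and*
$$y=\sum_{j=1}^k\ \sum_{i\in R_{H_{j-1}}}y_i\,p(H_{j-1},H_j,i)\qquad\text{for all }y\in L_{H_k}.\tag{1}$$

Our algorithms spend time of order $1/z_i$ on coordinate $i$, but only with probability of order $z_i$. To keep the total cost linear in $\Gamma$, coordinates of similar size must be activated together.

**Definition 8 (Probe)** *A probe is a random $\xi\in\{0,1\}^I$ with $\mathbb E\xi=z$ and $\mathbb E[1/\mu(\xi)]\le9N^2$, where $\mu(\xi)=\min\{z_i:\xi_i=1\}$.*

**Theorem 9 (Generating probes)** *One procedure generates a probe for every $\mathbf x\in P$, using $\Gamma N^{O(1)}$ flips in expectation.*

From here on, the input is accessed only through independent runs of this procedure.

## 4. Decomposing a Point into Face Centers and a Remainder

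Set $\gamma=N^{-5}$ and $\beta=N^{-9}$.

### 4.1. A Random Chain of Face Centers

> **Algorithm 1: Centers**
>
> 1. Draw a probe $\xi$.
> 2. Draw further probes. Let $H(t)$ be the largest closed subset of the union of the supports of the first $t$ of them. Stop when $H(t)\supseteq\operatorname{supp}\xi$.
> 3. Let $\emptyset=H_0\subset H_1\subset\cdots$ be the distinct sets obtained, and let $\mathcal A=\{(j,i):i\in R_{H_{j-1}},\ \xi_i=1\}$.
> 4. **Output** $Y^{c}=\gamma\sum_{(j,i)\in\mathcal A}h^{H_j}$.

**Theorem 10 (The centers fit inside the point)** *Algorithm 1 uses $N^{O(1)}$ probes in expectation. Its output lies in $K\cap[0,1]^I$, and $y^c:=\mathbb EY^c$ satisfies $y^c\le z/2$.*

**Proof (sketch).** A rare coordinate $l$ enters the chain at any given step with probability at most $z_l$. If it enters late, the coordinates that can still activate a center are themselves small. Summing over time gives a multiple of $z_l$. ∎

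### 4.2. Approximating the Remainder

The remainder $q=z-y^c$ lies in $K$ and satisfies $z/2\le q\le z$. Put $J=N^2$, $\rho=\beta/(20J)$ and $r=C_1N/\rho^2$, where $C_1$ is a large absolute integer.

Consider two independent infinite streams, generated only as needed. The first consists of probes $\xi^1,\xi^2,\dots$. The second consists of bit vectors $\zeta^1,\zeta^2,\dots$. Each $\zeta^t$ comes from a new run of Algorithm 1, by rounding every entry of $Y^c$ to a bit with that mean. Let $T_i$ be the index of the $r$-th probe with $\xi^t_i=1$, and set
$$\hat z_i=\frac r{T_i},\qquad \hat q_i=\max\Big\{0,\ \hat z_i-\frac1{T_i}\sum_{t\le T_i}\zeta_i^t\Big\}.$$
Both are $0$ if $T_i=\infty$.

Let $\theta_1>\theta_2>\cdots$ be the scales of the positive $\hat z_i$. Let $A_j$ be the set of coordinates of scale $\theta_j$, and $i_j=\min A_j$. Obtain $\hat q^{(j)}$ from $\hat q$ by zeroing every coordinate $l$ with $\hat z_l<\rho\theta_j/(32N)$.

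Starting from $g^0=0$, process the first $J$ scales, or all of them if there are fewer. At scale $j$, use a fixed deterministic linear programming algorithm to find a basic solution $Z^j\in K$ of
$$Z_0^j\le4N\theta_j,\qquad g^{j-1}+Z^j\le(1+4j\rho)\,\hat q^{(j)},\qquad g_i^{j-1}+Z_i^j\ge(1-2\rho)\,\hat q_i\quad(i\in A_j).\tag{2}$$
If there is no solution, take $Z^j=0$. Put $g^j=g^{j-1}+Z^j$.

> **Algorithm 2: Remainder**
>
> 1. Draw a probe $\xi$, independent of the streams.
> 2. Generate the streams until $T^*=\max\{T_i:\xi_i=1\}$ is known, and continue to time $32NT^*/\rho$.
> 3. **Output** $Y^{a}=\sum_j\xi_{i_j}Z^j/\hat z_{i_j}$, computing $Z^j$ only down to the smallest scale that meets $\operatorname{supp}\xi$.

**Theorem 11 (Relative accuracy in every coordinate)** *Algorithm 2 uses $N^{O(1)}$ probes in expectation. Its output lies in $K$ and has $Y^a_0\le8N^3$. With $y^a:=\mathbb EY^a$, the error $e=z-y^c-y^a$ satisfies $|e|\le(\beta/2)z$.*

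**Proof (sketch).** When all estimates are accurate, every system (2) is feasible, and errors accumulate additively over at most $J$ scales. Moment bounds show that inaccurate estimates contribute little to each coordinate, relative to its size. ∎

## 5. Reflecting Face Centers and Exact Sampling

The error $e$ is unknown, but it is a deterministic vector whose bound holds for every input. We can therefore turn it into random signs.

**Lemma 12 (Random signs)** *Given a $p$-coin and a $p'$-coin with $p>0$ and $|p-p'|\le\beta p/2$, one can generate $\sigma\in\{-1,1\}$ with $\mathbb E\sigma=(p-p')/(\beta p)$, using $O(\beta^{-2}/p)$ flips in expectation.*

Let $B=8N^3+2$. A probe gives a $(z_i/B)$-coin, and new runs of Algorithms 1 and 2 give a $((y^c_i+y^a_i)/B)$-coin. So whenever $z_i>0$, we can draw a sign with mean $e_i/(\beta z_i)$ using $N^{O(1)}/z_i$ probes in expectation.

> **Algorithm 3: Exact sampler**
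>
> 1. Run Algorithm 2 to obtain $Y^a$.
> 2. Run steps 1–3 of Algorithm 1. For each $(j,i)\in\mathcal A$, draw a new sign $\sigma_{j,i}$ with mean $e_i/(\beta z_i)$.
> 3. Set $\displaystyle Y=Y^a+\gamma\sum_{(j,i)\in\mathcal A}\big(h^{H_j}+\sigma_{j,i}N^{-4}p(H_{j-1},H_j,i)\big)$.
> 4. With probability $1-Y_0/B$, restart with new randomness.
> 5. Find $\mathbf x'\in P$ with $u(\mathbf x')=Y/Y_0$. Decompose this explicit point into extreme points, and **output** one according to its weight.

**Theorem 13 (Correctness and running time of Algorithm 3)** *Algorithm 3 is an exact sampler and uses $\Gamma N^{O(1)}$ flips in expectation at every $\mathbf x\in P$. For explicit rational input, it meets the time bound of Thm. 4.*

**Proof (sketch).** By Lem. 7, each reflected center stays in $K$. By (1), the signs add exactly $e$ to the mean, whichever chain was drawn. Hence $\mathbb EY=z$, and step 4 normalizes without bias. ∎

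## 6. Consequences for Slices of the Cube and GSBPs

**Corollary 14 (Integral slices)** *Let $P=\{\mathbf x\in[0,1]^n:A\mathbf x=\mathbf b\}$ have only $0/1$ extreme points, and let the coins be the coordinates. Then $P$ has an exact sampler using $n^{O(1)}$ expected flips at every point. For rational $(A,\mathbf b)$, its expected time is polynomial in the input length.*

**Proof.** Every facet is cut out by $x_j=0$ or $x_j=1$ for a coordinate that is not constant on $P$. Thus $\delta=1$, every $a_i=1$, and $\Gamma\le2n$. ∎

This covers $k$-subsets, bipartite perfect matchings and unit-capacity flows. It also covers integral slices that are not given by totally unimodular systems, such as set partitioning polytopes of balanced matrices (Fulkerson et al., 1974).

**Remark 1** Integrality cannot simply be dropped. Take the slice with $x_j=2x_{j+1}$ for $j\le n-3$ and $x_{n-2}=x_{n-1}+x_n$. It is a triangle whose facet $x_n=0$ has strength $2^{3-n}$, so it needs $\Omega(2^n)$ flips.

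For a submodular $f:2^{[n]}\to\mathbb R$ with $f(\emptyset)=0$ and nonzero weights $w_i$, the GSBP $B(f,\mathbf w)$ is defined by $\sum_{i\in S}w_ix_i\le f(S)$ for all $S$, with equality for $S=[n]$.

**Corollary 15 (GSBPs)** *Let $f$ be integer valued with $|f|\le M$, and let $B(f,\mathbf w)$ have positive dimension and $m$ facets. Every finite family of affine coins has $\mathrm{OPT}\ge m/(2n)$. The slack coins*
$$c_S(\mathbf x)=\frac{f(S)-\sum_{i\in S}w_ix_i}{3M}$$
*achieve $\mathrm{OPT}\le m\,(nM)^{O(1)}$.*

**Proof.** We have $D\le n$ and $\Gamma\ge m$, which gives the lower bound. The numerator of $c_S$ lies between $0$ and $f(S)+f([n]\setminus S)-f([n])\le3M$. It is an integer at extreme points, by their greedy description (Edmonds, 1970). Each $s_i$ is proportional to some nonzero $c_S$. Hence $\delta\ge1/(3M)$ and $\Gamma\le3Mm$. ∎

**Example 1 (Permutahedron and spanning trees)** The permutahedron has $2^n-2$ facets. Its optimal cost with slack coins is $2^n$ up to a factor polynomial in $n$, and no affine coins do substantially better. The same holds, with $2^k$, for spanning trees of the complete graph on $k$ vertices. The permutahedron is a projection of the Birkhoff polytope, so by Cor. 14, coins for a lifted point reduce the cost to a polynomial.

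**Example 2 (Associahedron)** The associahedron of Loday (2004) is the base polytope of the function that counts the intervals of $[n]$ meeting $S$. It has $n(n+1)/2-1$ facets and $M\le n^2$. So $n^{O(1)}$ expected flips of slack coins suffice.

## 7. Conclusion and Future Works

For every polytope observed through finitely many affine coins, exact sampling has polynomial worst-case expected cost precisely when the facet cost and the inverse slack gap are polynomial. One construction attains this in all cases. It reserves a chain of face centers, approximates the remainder, and removes the error by reflection.

**Future Works.** Our bounds match in their dependence on $\Gamma$, but not in the exponents of $D$ and $1/\delta$. We do not know whether a bound linear in $1/\delta$ is always possible. It would also be useful to find the optimal cost when $\mathbf x$ is promised to lie in a given subset of $P$.

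---

# Supplementary

Every subroutine call uses new randomness, and the decision to make a call is taken before it runs. By Wald's identity, the expected cost of repeated calls to a subroutine is the expected number of calls times the expected cost of one. We use this without further comment.

## Appendix A. Supplement to Section 2

**Proof of Theorem 4, impossibility and lower bounds.** Each outcome of a coin has a probability that is a nonnegative affine function on $P$. Ignore outcomes for which this function is identically zero. Call an outcome a *witness for $i$* if its function vanishes on $F_i$. The function is then $as_i$ with $0<a\le a_i$. An outcome is a witness for at most one facet, and the two outcomes of a coin cannot be witnesses for the same facet.

Take $\mathbf x^\circ$ in the relative interior of $F_i$. Every outcome that is not a witness for $i$ has positive probability at $\mathbf x^\circ$.

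The probability that a sampler sees a given finite transcript and then returns $\mathbf v$ is the product of the outcome probabilities and a factor independent of $\mathbf x$. At $\mathbf x^\circ$ the output lies in $F_i$ almost surely, because $\mathbb Es_i(\mathbf V)=0$. So this factor is zero whenever $\mathbf v\notin F_i$ and the transcript has no witness for $i$. There are countably many transcripts. Hence, at every input, an output outside $F_i$ is almost surely preceded by a witness for $i$.

Now let the input be an extreme point $\mathbf v$. The output equals $\mathbf v$ almost surely. Let $n_i$ be the expected number of flips of coins that have a witness for $i$ as an outcome. If $s_i(\mathbf v)>0$, at least one such witness is seen almost surely. This is impossible if $a_i=0$, and otherwise gives
$$n_i\ge\frac1{a_is_i(\mathbf v)}.$$
Choosing $i$ and $\mathbf v$ with $s_i(\mathbf v)=\delta$ gives $\mathrm{OPT}\ge1/\delta$.

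Each flip counts towards at most two facets, so the expected cost at $\mathbf v$ is at least $\frac12\sum_{i:\mathbf v\notin F_i}1/a_i$. Choose $D$ affinely independent extreme points. Every facet misses one of them, so their costs sum to at least $\Gamma/2$. Thus $\mathrm{OPT}\ge\Gamma/(2D)$. ∎

## Appendix B. Supplement to Section 3

**Proof of Lemma 5.** (a) The map $u$ is injective on the affine hull of $P$, since $P$ is bounded. A vector $y\in L$ with $y_0>0$ equals $y_0u(\mathbf x')$ for some $\mathbf x'$ in that hull, and $y\ge0$ exactly when $\mathbf x'\in P$. If $y\in K$ has $y_0=0$, then $z+ty\in u(P)$ for all $t\ge0$, so $y=0$. Carathéodory's theorem now gives the representation. The other claims hold because generators have zeroth entry $1$ and nonzero entries in $[\varepsilon,1]$.

(b) The $s_i$ lie in the unit ball of the $D$-dimensional space of affine functions, with the supremum norm on $P$. They are pairwise at distance at least $\delta$, since for $i\ne j$ some extreme point lies in $F_i\setminus F_j$. Comparing volumes gives $m\le(1+2/\delta)^D$. Hence $m+1\le\varepsilon^{-D}$, and $\ln(m+1)\le D(1/\varepsilon-1)\le N-2$.

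(c) Write $z=\sum_a\lambda_au^a$ as in (a). If $z_i>0$ and $\lambda_a$ is the largest coefficient with $u_i^a>0$, then $\varepsilon\lambda_a\le z_i\le D\lambda_a$. So the $t_i$ lie in $D$ intervals, each with endpoint ratio $8N$. Each interval meets at most $\log_2N+5\le N$ scales. ∎

**Proof of Lemma 7.** We first prove a lifting bound.

*Claim. If $H$ is closed, $y\in L$, and $|y_l|\le1$ for all $l\notin H$, then $y$ is congruent modulo $L_H$ to a vector of supremum norm at most $2N^2$.*

For large $t$, the vector $y'=y+h^I/\varepsilon+th^H$ is nonnegative, so it lies in $K$. Outside $H$ its entries are at most $1+N\le2N$. Decompose $y'$ by Lem. 5(a), and let $g$ be the sum of the terms not supported in $H$. Each such term has coefficient at most $2N/\varepsilon$, so the entries of $g$ lie in $[0,2N^2]$. The entries of $h^I/\varepsilon$ lie in $[0,N]$. Since $y\equiv g-h^I/\varepsilon$ modulo $L_H$, the claim follows.

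Next, regard the coordinates outside $H$ as linear functionals on $L$. Choose among them a basis $R_H$ of their span, such that each of them is a combination of $R_H$ with coefficients in $[-2,2]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). To find one, start from any basis and exchange an element whenever a coefficient exceeds $2$ in absolute value. Each exchange more than doubles the absolute determinant, so the process stops.

Give $L$ the inner product $\langle y,y'\rangle=\sum_{i\in R_\emptyset}y_iy'_i$. Its norm satisfies
$$\|y\|\le\sqrt D\,\|y\|_\infty,\qquad\|y\|_\infty\le2\sqrt D\,\|y\|.$$
Let $\Pi_H$ be the orthogonal projection onto $L_H$. The functionals in $R_H$ are independent and have common kernel $L_H$. They therefore have a dual basis $(b^{H,i})_{i\in R_H}$ in $L_H^\perp$, and
$$y-\Pi_Hy=\sum_{i\in R_H}y_i\,b^{H,i}\qquad(y\in L).\tag{3}$$

Outside $H$, the entries of $b^{H,i}$ have absolute value at most $2$. Also, $b^{H,i}$ has the least norm in its class modulo $L_H$. The claim gives $\|b^{H,i}\|\le4\sqrt DN^2$.

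Define $p(H,H',i)=\Pi_{H'}b^{H,i}$. This vector is supported on $H'$, and its supremum norm is at most $8DN^2=8\varepsilon N^3\le\varepsilon N^4$. Since $h^{H'}\ge\varepsilon$ on $H'$, the stated bound follows.

Along a strict chain of closed sets, the spaces $L_{H_j}$ increase strictly, so $k\le D$. Applying $\Pi_{H_j}$ to (3) with $H=H_{j-1}$ shows that the $j$-th inner sum in (1) equals $\Pi_{H_j}y-\Pi_{H_{j-1}}y$. These terms telescope to $y$. ∎

**Lemma 16 (Waiting times)** *Take at most $m+1$ sequences, the $i$-th consisting of independent Bernoulli variables of mean $p_i>0$. Different sequences may be dependent. For $r\ge8$, let $T_i$ be the position of the $r$-th one, $\hat p_i=r/T_i$, and $X=\max_i\max\{\hat p_i/p_i,\ p_i/\hat p_i\}$. For an absolute constant $c>0$, every $0<\eta\le1/2$ and every event $\mathcal E$,*
$$\Pr(|\hat p_i-p_i|>\eta p_i)\le2e^{-c\eta^2r},\qquad\mathbb E[X^2\mathbf 1_{\mathcal E}]\le\sqrt{32(m+1)\Pr(\mathcal E)}.$$

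**Proof.** If $\hat p_i>(1+\eta)p_i$, the first $\lfloor r/((1+\eta)p_i)\rfloor$ terms contain at least $r$ ones, while the expected number is at most $r/(1+\eta)$. If $\hat p_i<(1-\eta)p_i$, the first $\lfloor r/((1-\eta)p_i)\rfloor$ terms contain at most $r-1$ ones, while the expected number is at least $(r-1)/(1-\eta)$. Chernoff's bounds give the first inequality.

From $\Pr(T_i=t)=\binom{t-1}{r-1}p_i^r(1-p_i)^{t-r}$, shifting the binomial coefficient gives
$$\mathbb E\prod_{k=0}^3\frac{T_i+k}{r+k}=p_i^{-4},\qquad\mathbb E\prod_{k=1}^4\frac{r-k}{T_i-k}=p_i^4.$$
As $r\ge8$, both $\hat p_i/p_i$ and its inverse have fourth moment at most $16$. Thus $\mathbb EX^4\le32(m+1)$, and Cauchy–Schwarz gives the second inequality. ∎

**Proof of Theorem 9.** For $i\ge1$, put $p_i=s_i(\mathbf x)/2=2z_i$. We can simulate a $p_i$-coin from the $a_is_i(\mathbf x)$-coin with $O(1/a_i)$ expected flips. Use thinning if $a_i\ge1/2$, and Lem. 2 otherwise. It suffices to generate a probe while flipping *each* $p_i$-coin $N^{O(1)}$ times in expectation.

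Give each coin an infinite sequence of flips, revealed on demand. Let $r'=C_2N$ for a large absolute integer $C_2$. Let $U_i$ be the position of the $r'$-th head of coin $i$, and put
$$t_i=\frac{r'-1}{U_i-1},$$
with $t_i=0$ if $p_i=0$. Conditional on all the $U_l$, the first flip of coin $i$ is heads with probability $t_i$. In particular $\mathbb Et_i=p_i$; this is the estimator of Haldane (1945).

If $t_i>0$, the scale of coin $i$ is the scale of $t_i$. The *leader* of a scale is its coin of least index. We can *test* whether a coin has scale $\theta$ by reading its first $2r'/\theta$ flips.

*Procedure.* Set $\xi_0=1$ and all other entries to $0$. Read the first flip of every coin. For each coin $i$ that shows heads:

1. Read its sequence up to $U_i$, obtaining its scale $\theta$.
2. Test coins $i-1,i-2,\dots,1$, stopping at the first one of scale $\theta$.
3. If none is found, then $i$ is the leader. Test all coins, and for each coin $l$ of scale $\theta$, set $\xi_l=1$ with probability $t_l/(2t_i)\le1$.

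*Mean.* Given the $U$'s, if $i$ is the leader of the scale of $l$, then $\xi_l=1$ with probability $t_i\cdot t_l/(2t_i)=t_l/2$. Hence $\mathbb E\xi=z$.

*Number of scales.* Let $\nu\le m$ be the number of occupied scales. Let $X$ be as in Lem. 16 for the coins with $p_i>0$ and the parameter $r'$. Note that $r'/(2U_i)\le t_i\le r'/U_i$. If $X\le2$, then $z_i/2\le t_i\le4z_i$, so $\nu\le N^2$ by Lem. 5(c). Lem. 16 and 5(b) give, for large $C_2$,
$$\mathbb E\nu\le\mathbb E[\nu X]\le2N^2+m\sqrt{64(m+1)^2e^{-cr'/4}}\le2N^2+1.$$

*Cost.* Condition on the $U$'s and fix a coin $l$. Its first flip and its own step 1 cost at most $1+r'$ in expectation, because $t_lU_l\le r'$ when $p_l>0$. At an occupied scale $\theta$, only two coins can cause $l$ to be tested: the leader, and the first coin of that scale with index above $l$. Each starts with heads with probability at most $\theta$. So the tests cost at most $4r'$ per scale. The expected total for coin $l$ is at most $1+r'+4r'\mathbb E\nu=O(N^3)$.

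*The bound on $\mu$.* Given the $U$'s, scale $\theta$ contributes to $\xi$ with probability at most $\theta$. Every coin $l$ of that scale has $\theta<2t_l\le4Xz_l$. Therefore $\mathbb E[1/\mu(\xi)]\le1+4\,\mathbb E[\nu X]\le9N^2$. ∎

## Appendix C. Supplement to Section 4

**Proof of Theorem 10.** The output is a sum of at most $D^2$ centers, multiplied by $\gamma$. It lies in $K$, and its entries are at most $\gamma D^3\le1$.

For the analysis, continue step 2 forever. This gives a chain $H_0\subset\dots\subset H_k$ independent of $\xi$. Almost surely $H_k=\operatorname{supp}z$, since $\operatorname{supp}z$ is closed. The continuation adds nothing to $\mathcal A$, because $R_H$ is disjoint from $H$.

Write $z=\sum_a\lambda_au^a$ with at most $D$ positive coefficients. Let $\tau_a$ be the first time at which all of $\operatorname{supp}u^a$ has appeared in step 2. Each of these coordinates has mean at least $\varepsilon\lambda_a$. By Lem. 5(b),
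$$\mathbb E\tau_a\le\sum_{t\ge0}\min\{1,(m+1)e^{-\varepsilon\lambda_at}\}\le\frac{2+\ln(m+1)}{\varepsilon\lambda_a}\le\frac N{\varepsilon\lambda_a}.\tag{4}$$

*Cost.* Every $i\in\operatorname{supp}\xi$ lies in the support of some $u^a$ with $\lambda_a\ge\mu(\xi)/D$. So step 2 stops by time $\sum_{a:\lambda_a\ge\mu(\xi)/D}\tau_a$. By (4), this has conditional mean at most $N^3/\mu(\xi)$, and hence mean at most $9N^5$.

*Mean.* Put $M_t=\sum_a\lambda_a\mathbf 1[\tau_a>t]$. If $i\notin H(t)$, then $z_i\le M_t$.

Fix $l\in\operatorname{supp}z$, and let $\kappa$ be the first time it appears in step 2. If $l\in H_j$, then $H(\kappa-1)\subseteq H_{j-1}$. Every $i\in R_{H_{j-1}}$ then satisfies $z_i\le M_{\kappa-1}$. Averaging over $\xi$ first, we get
$$y^c_l\le\gamma D^3\,\mathbb EM_{\kappa-1}.$$
The variable $M_t$ is determined by the first $t$ probes. Given those probes, $\kappa=t+1$ has probability at most $z_l$. By (4),
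$$\mathbb EM_{\kappa-1}\le z_l\sum_{t\ge0}\mathbb EM_t=z_l\sum_a\lambda_a\mathbb E\tau_a\le N^2z_l.$$
Since $D\le N/4$, we obtain $y_l^c\le z_l/64$. Coordinates outside $\operatorname{supp}z$ never appear, so $y^c$ vanishes there. ∎

**Proof of Theorem 11.** For every realization of the streams, each $Z^j$ lies in $K$ and $Z_0^j/\hat z_{i_j}\le8N$. Thus $Y^a\in K$ and $Y^a_0\le8NJ=8N^3$. The vectors $\hat q^{(j)}$ increase with $j$, and $4J\rho\le1/4$. So, whether or not the systems are feasible,
$$g^j\le(1+4j\rho)\,\hat q^{(j)}\le2\hat z.\tag{5}$$

*Step 1: the estimates are accurate.* Let $\mathcal G$ be the event that $|\hat z-z|\le\rho z$ and $|\hat q-q|\le\rho q$. It concerns the infinite streams, including estimates that the algorithm never computes.

Fix $i$ with $z_i>0$. By Lem. 16, $|\hat z_i-z_i|\le\rho z_i/4$ except with probability $2e^{-\Omega(\rho^2r)}$. In that case $T_i\ge r/(2z_i)$. The bits $\zeta_i^t$ are independent of $T_i$ and have mean $y_i^c\le z_i/2$. By Bernstein's inequality, their average up to $T_i$ is within $\rho z_i/4$ of $y_i^c$, except with probability $2e^{-\Omega(\rho^2r)}$. Both bounds together give $|\hat q_i-q_i|\le\rho z_i/2\le\rho q_i$.

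Hence $\Pr(\mathcal G^c)\le4(m+1)e^{-\Omega(\rho^2r)}$. Let $X$ be as in Lem. 16 for the estimates $\hat z_i$. We have $\rho^2r=C_1N$, $\ln(m+1)\le N$ and $\ln(1/\beta)\le9N$. So a large $C_1$ ensures
$$\mathbb E[2X^2\mathbf 1_{\mathcal G^c}]\le\beta/4.\tag{6}$$

*Step 2: on $\mathcal G$, every system (2) is feasible.* Put $\alpha=(1+4(j-1)\rho)(1+\rho)\in[1,2]$. By (5), $g^{j-1}\le\alpha q$. So $y=\alpha q-g^{j-1}$ is a nonnegative vector of $L$, and it lies in $K$. Also $y\le2z\le4\hat z$.

Decompose $y$ into at most $D$ generators. First discard each term whose support contains a coordinate $l$ with $\hat z_l<\rho\theta_j/(32N)$. By Lem. 5(a), the discarded coefficients sum to at most
$$\frac D\varepsilon\cdot\frac{4\rho\theta_j}{32N}=\frac{\rho\theta_j}8.$$
Next discard each term whose support misses $A_j$. Let $Z$ be the sum of the remaining terms. We check the three conditions of (2).

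- Each remaining coefficient is at most $4\theta_j/\varepsilon$. Hence $Z_0\le4N\theta_j$.

- Both $Z$ and $g^{j-1}$ vanish on the coordinates zeroed in forming $\hat q^{(j)}$. On the others,
$$g^{j-1}+Z\le\alpha q\le\frac{\alpha}{1-\rho}\,\hat q\le(1+4(j-1)\rho)(1+3\rho)\,\hat q\le(1+4j\rho)\,\hat q.$$

- For $i\in A_j$ we have $q_i\ge z_i/2\ge\hat z_i/4\ge\theta_j/8$. Only the first discarding step affects coordinate $i$, so
$$g_i^{j-1}+Z_i\ge\alpha q_i-\rho\theta_j/8\ge(1-\rho)q_i\ge(1-2\rho)\hat q_i.$$

*Step 3: the mean.* Given the streams, the mean of $Y^a$ is
$$G=\sum_j\frac{z_{i_j}}{\hat z_{i_j}}Z^j.$$
On $\mathcal G$ there are at most $J$ scales, by Lem. 5(c), so all are processed. By Step 2 and (5),
$$(1-2\rho)\hat q\le\sum_jZ^j\le(1+4J\rho)\hat q.$$
Each ratio $z_{i_j}/\hat z_{i_j}$ lies in $[1/(1+\rho),1/(1-\rho)]$. It follows that $(1-4\rho)q\le G\le(1+5J\rho)q$, and so $|G-q|\le(\beta/4)z$ on $\mathcal G$.

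In all cases, (5) gives $0\le G\le2X\hat z\le2X^2z$, so $|G-q|\le2X^2z$. With (6), we conclude that $|e|=|q-\mathbb EG|\le(\beta/2)z$.

*Step 4: the cost.* Suppose scale $\theta_j$ meets $\operatorname{supp}\xi$. Then $\theta_j\ge r/T^*$. Every $l$ with $\hat z_l\ge\rho\theta_j/(32N)$ therefore has $T_l\le32NT^*/\rho$. So the generated prefixes determine $A_1,\dots,A_j$ and $\hat q^{(1)},\dots,\hat q^{(j)}$. Hence they determine the output.

Finally, $T^*\le rX/\mu(\xi)$, where $X$ and $\xi$ are independent. We have $X\le2$ on $\mathcal G$, so (6) gives $\mathbb EX\le3$. Thus $\mathbb ET^*\le27rN^2$. Each step of the streams costs one probe and one run of Algorithm 1, so the expected total is $N^{O(1)}$ probes. ∎

## Appendix D. Supplement to Section 5

**Proof of Lemma 12.** Let $t=p'/(4p)$, so that $|t-1/4|\le\beta/8$.

We first build a $t$-coin, using the Bernoulli race of Dughmi et al. (2017). Repeatedly choose at random between the $p$-coin and a thinned $(p'/4)$-coin, with equal probabilities, and flip the chosen coin. Stop at the first head. This takes at most $2/p$ flips in expectation, and the second coin wins with probability $b=t/(1+t)\le1/3$.

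By Lem. 2, a $2b$-coin costs $O(1)$ races. Draw $k\ge1$ with probability $2^{-k}$, and report heads if $k$ flips of the $2b$-coin are all heads. This has probability $\sum_{k\ge1}b^k=t$. So a $t$-coin costs $O(1/p)$ flips.

Put $t_0=(1-\beta)/4$, so that $\beta/8\le t-t_0\le3\beta/8$. Since $(1-t)/(1-t_0)\le1-\beta/8$, Lem. 2 gives a coin of this bias from $O(1/\beta)$ flips of the $t$-coin. Its complement has bias $(t-t_0)/(1-t_0)$.

Apply Lem. 2 again, with multiplier $2(1-t_0)/\beta$. At a further factor $O(1/\beta)$ in cost, this gives a coin of bias $2(t-t_0)/\beta\in[1/4,3/4]$. Return $-1$ on heads and $+1$ on tails. The mean is
$$1-\frac{4(t-t_0)}\beta=\frac{p-p'}{\beta p}.\qquad∎$$

**Proof of Theorem 13.** *Feasibility.* By Lem. 7, each summand $h^{H_j}+\sigma_{j,i}N^{-4}p(H_{j-1},H_j,i)$ lies in $L$ and is between $0$ and $2h^{H_j}$. So it lies in $K$. With Thm. 11, this gives $Y\in K$ and $Y_0\le8N^3+2\gamma D^3\le B$. Steps 4 and 5 are therefore well defined.

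*Mean.* Use the continued chain from the proof of Thm. 10, which ends at $H_k=\operatorname{supp}z$. The vector $e$ lies in $L$ and satisfies $|e|\le\beta z/2$, so $e\in L_{H_k}$.

Condition on the chain. A pair $(j,i)$ with $i\in R_{H_{j-1}}$ belongs to $\mathcal A$ with probability $z_i$, and its sign then has mean $e_i/(\beta z_i)$. If $z_i=0$, then $e_i=0$. Since $\gamma N^{-4}=\beta$, the signed terms have conditional mean
$$\sum_{j=1}^k\ \sum_{i\in R_{H_{j-1}}}e_i\,p(H_{j-1},H_j,i)=e,$$
by (1). Hence $\mathbb EY=y^a+y^c+e=z$.

In particular $\mathbb EY_0=1$, so each trial is accepted with probability $1/B$. As $Y_0=0$ forces $Y=0$,
$$\mathbb E[\,Y/Y_0\mid\text{accept}\,]=\frac{\mathbb E[Y/B]}{1/B}=z.$$
The map $u$ is affine and injective, so $\mathbb E\mathbf x'=\mathbf x$. Step 5 preserves this mean.

*Flips.* A trial runs Algorithms 1 and 2 and draws at most $D^2$ signs. Given the probe $\xi$ and the chain, each sign costs at most $N^{O(1)}/\mu(\xi)$ probes in expectation. The sign routine uses only probes and Algorithms 1 and 2, so there is no recursion. By Def. 8, a trial uses $N^{O(1)}$ probes in expectation. The expected number of trials is $B$. Thm. 9 now gives $\Gamma N^{O(1)}$ expected flips, and the algorithm halts almost surely. Since $N=O(D/\delta)$ and $D/\delta\ge2$, this proves the upper bound in Thm. 4.

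*Time.* For explicit rational input, linear programming finds the facets, the normalized slacks and the largest closed subset of a given set in polynomial time. Centers and step 5 use the algorithmic Carathéodory theorem (Grötschel et al., 1988). The exchange process for $R_H$ takes polynomially many steps, because the determinants have polynomial encoding length. The vectors $p(H,H',i)$ come from rational linear algebra.

Suppose Algorithm 2 generates its streams to time $t$. Its estimates are ratios of integers at most $t$. In (2), the constraint rows come from a fixed list determined by $P$, and only the right-hand sides involve estimates and earlier solutions. Each of the at most $J$ basic solutions therefore increases the length of a common denominator by a polynomial additive amount. So these systems take time polynomial in the input length, $N$ and $\log t$. The same holds for the later arithmetic on their solutions. The arithmetic in a probe is likewise polynomial in the logarithms of its waiting times.

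Any fixed power of $\log t$ is $O(t)$, and all waiting times actually reached have polynomially bounded total expectation. The streams need only counters, which take amortized constant time per update. Coins with known rational bias and the calls to Lem. 2 take expected polynomial time. The total expected time is thus polynomial in $\Gamma$, $1/\delta$ and the input length, uniformly in $\mathbf x$. ∎
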